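# Least Squares over Non-Convex Cones: Convexity Is the Worst Case for Orthogonal and Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thrampoulidis and Hassibi expressed the error of the constrained LASSO under isotropically random orthogonal (i.r.o.) measurements through the Gaussian width of a convex cone. They also bounded the minimum conic singular value, and noted that this second result needs no convexity. We ask what becomes of the first result when the cone is not convex. We show that their formula remains an upper bound, with constant one, for every closed cone and for every star-shaped constraint set. The same holds for the Gaussian formula and for other right-orthogonally invariant ensembles. The bound follows from an inequality satisfied by least squares with an arbitrary penalty. For Gaussian matrices, that inequality says that generalized cross-validation, computed with the covariance degrees of freedom, does not underestimate the prediction error.

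## I. Introduction

### A. Setup

A signal $x_0\in\mathbb R^n$ is observed through $y=Ax_0+\sigma v\in\mathbb R^m$, where $m<n$ and $v$ is standard Gaussian. If $x_0$ is known to lie in a closed set $\mathcal K$, the maximum likelihood estimate is
$$
\hat x\in\arg\min_{x\in\mathcal K}\|y-Ax\|. \tag{1}
$$
Its normalized squared error is $\mathrm{NSE}=\|\hat x-x_0\|^2/\sigma^2$. When $\mathcal K$ is a sublevel set of a convex function, (1) is the constrained LASSO. Sparse vectors, low-rank matrices and unions of subspaces give non-convex sets. Two ensembles are of particular interest.

(a) *Gaussian*: the entries of $A$ are independent $\mathcal N(0,1/n)$.

(b) *I.r.o.*: $A$ is uniformly distributed subject to $AA^T=I_m$.

### B. Background

*1) Convex constraints.* Let $\omega$ be the Gaussian width of the tangent cone of $\mathcal K$ at $x_0$. As $\sigma\to0$ and then $n\to\infty$, the ratio $\mathrm{NSE}/n$ behaves as
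$$
\frac{\omega^2}{m-\omega^2}\quad\text{(Gaussian)},\qquad
\frac{\omega^2}{m-\omega^2}\cdot\frac{n-\omega^2}{n}\quad\text{(i.r.o.)}. \tag{2}
$$
The first formula is due to Stojnic [2] and to Oymak, Thrampoulidis and Hassibi [3]. The second is the main result of [1]. Later work treats separable penalties under rotationally invariant matrices [6] and nearly deterministic ones [7]. Bellec [8] showed that generalized cross-validation (GCV) estimates the error under Gaussian designs. All of these results assume convexity.

*2) Non-convex constraints.* Gordon's Gaussian min-max theorem (GMT) [4] applies to any set, but it bounds the optimal cost from one side only. The usual way to locate the optimizer needs both sides, and the second comes from convex duality [5]. Without it, one divides a bound on $\|A(\hat x-x_0)\|$ by the minimum conic singular value. See [9], [10] for this argument and [11], [12] for related guarantees. For a cone and Gaussian measurements, it gives
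$$
\frac{\mathrm{NSE}}{n}\le\frac{\omega^2}{(\sqrt m-\omega)^2}+o(1). \tag{3}
$$
This has a double pole at $m=\omega^2$, whereas (2) has a simple pole. At $m=1.2\,\omega^2$ the two differ by a factor of about 22. We know of no work that asks whether any part of this gap is a real cost of non-convexity.

### C. Contribution

Theorem II.1 shows that no part of it is. The formulas (2) bound the error for every closed cone, so convex cones have the largest error among all cones of a given width. The theorem covers star-shaped sets, any prescribed noise level, and general singular value distributions. It also gives a sharper bound that can be read from the residual.

Theorem II.2 is the underlying inequality. It relates the estimation error, the in-sample error and the degrees of freedom of any penalized least-squares estimator.

### D. Approach

Split the error along the eigenspaces of $A^TA$, and remove from each piece its component along the noise. In the convex theory, what remains at eigenvalue $\lambda$ has energy per dimension proportional to $(1+\lambda z)^{-2}$, for some $z\ge0$. We prove that in general the ratio of the true energy to this expression is non-decreasing in $\lambda$. Thus non-convexity can only move error toward directions that are measured more strongly.

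The proof integrates by parts on the orthogonal group and uses the elementary inequality for rank-one matrices behind the theorems of Chevet [13] and Gordon [4]. Two devices come from spin glass theory. One is a small perturbation that suppresses thermal fluctuations [14]. The other is to derive a one-sided relation at a point of contact with a smooth test function, as in Mourrat's work on non-convex models [15].

## II. Result

### A. Setup

*1) Assumptions.* Let $A=BO$, where $B\in\mathbb R^{m\times n}$ is deterministic and $O$ is a Haar orthogonal matrix independent of $v$. The signal, the noise level $\sigma>0$, and the constraint or penalty are deterministic and may depend on $n$ in any way.

*2) Large system limit.* Let $m/n\to\delta\in(0,1)$. We assume that the empirical spectral distribution of $\Lambda=B^TB$ converges to a compactly supported law $\mu$ with $\mu(\{0\})=1-\delta$. We also assume that the largest distance from an eigenvalue to $\operatorname{supp}\mu$ tends to zero.

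This includes the i.r.o. ensemble. It includes the Gaussian ensemble after conditioning on a Gaussian $B$, by the Marchenko–Pastur and Bai–Yin theorems [19]. "With high probability" (w.h.p.) means with probability tending to one.

*3) Error measures.* For $x\in\mathbb R^n$ put $w=(x-x_0)/(\sigma\sqrt n)$ and
$$
N=\|w\|^2,\qquad D=\frac{v^TAw}{\sqrt n},\qquad Q=\|Aw\|^2 .
$$
At $x=\hat x$, we have $N=\mathrm{NSE}/n$, and $Q$ is the normalized in-sample error. The mean of $nD$ is the covariance degrees of freedom of the estimator [16]. We also write
$$
\hat\rho=2D-Q=\frac{\|v\|^2}{n}-\frac{\|y-A\hat x\|^2}{n\sigma^2}. \tag{4}
$$

*4) Terminology.* The set $\mathcal K$ is *star-shaped about $x_0$* if it contains the segment from $x_0$ to each of its points. A *cone* is a set closed under multiplication by non-negative scalars. The *Gaussian width* of a cone $\mathcal C\neq\{0\}$ is
$$
\omega=\mathbb E\sup_{w\in\mathcal C,\ \|w\|=1}g^Tw,\qquad g\sim\mathcal N(0,I_n).
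$$

**Definition II.1** (Error curve). For $z\ge0$ let
$$
\kappa(z)=\int\frac{\lambda z}{1+\lambda z}\,d\mu(\lambda),\qquad
\psi(z)=\int\frac{z}{1+\lambda z}\,d\mu(\lambda)=z(1-\kappa(z)).
$$
The error curve is $\Psi=\psi\circ\kappa^{-1}$. It is continuously differentiable on $[0,\delta)$, with $\Psi'>0$.

For i.r.o. matrices, $\kappa=\delta z/(1+z)$. For Gaussian matrices, the Marchenko–Pastur equation reads $\kappa=\delta\psi/(1+\psi)$. Hence
$$
\Psi_{\rm iro}(t)=\frac{t(1-t)}{\delta-t},\qquad \Psi_{\rm Gauss}(t)=\frac{t}{\delta-t},
$$
which are the formulas (2) at $t=\omega^2/n$.

### B. Results

**Theorem II.1** (Non-convex constraints). *Let $\mathcal K\ne\{x_0\}$ be closed and star-shaped about $x_0$. Let $\omega$ be the width of the cone $\mathcal C=\{t(x-x_0):t\ge0,\ x\in\mathcal K\}$, and suppose $\omega^2/n\to\rho<\delta$. Fix $0<\zeta<\delta-\rho$. Then w.h.p. (1) has a minimizer, and every minimizer satisfies*
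$$
0\le\hat\rho\le\rho+\zeta,\qquad \frac{\mathrm{NSE}}n\le\Psi(\hat\rho)+\zeta .
$$
*In particular, for i.r.o. measurements,*
$$
\frac{\mathrm{NSE}}n\le\frac{\omega^2}{m-\omega^2}\cdot\frac{n-\omega^2}{n}+o_P(1).
$$

**Theorem II.2** (Arbitrary penalties). *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, and fix $M,\zeta>0$. W.h.p., every global minimizer of $\frac12\|y-Ax\|^2+f(x)$ with $N\le M$ and $D\le\delta-\zeta$ satisfies $D\ge-\zeta$ and*
$$
N\le\Psi(D_+)+\Psi'(D_+)\,(Q-D_+)+\zeta, \tag{5}
$$
*where $D_+=\max(D,0)$.*

### C. Remarks

*1) Non-convex constraints*

*Tightness.* For the two ensembles in (2), convex tangent cones attain $\Psi(\rho)$ [1], [3]. No smaller bound in terms of the width is therefore possible.

*A bound from the residual.* By (4), $\hat\rho=\delta-\|y-A\hat x\|^2/(n\sigma^2)+o_P(1)$. So $\Psi(\hat\rho)$ can be evaluated from the data when $\sigma$ is known.

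It can be much smaller than $\Psi(\rho)$. Let $\mathcal K-x_0$ be the union of the rays through $\{\pm1\}^n$, so that $\rho=2/\pi$. A fixed direction has squared cosine at least $t$ with $v$ with probability $(1-t)^{m/2}e^{o(m)}$. A union bound gives $\hat\rho\le\delta(1-4^{-1/\delta})+o_P(1)$. For i.r.o. matrices with $\delta=2/3$, the error $\mathrm{NSE}/n$ is then asymptotically at most $35/12$, while $\Psi(\rho)\approx7.7$.

*Best subset selection.* Let $A$ be Gaussian or i.r.o. Suppose $x_0$ has $\alpha_0n$ nonzero entries and $\mathcal K$ consists of the vectors with at most $\alpha_1n$, where $\alpha_0<\alpha_1<\delta$. Almost surely, supports that omit part of the true support have residual bounded away from zero as $\sigma\to0$. For small $\sigma$, (1) is therefore solved over the remaining coordinate subspaces. Their union is a non-convex cone with apex $x_0$, and
$$
\rho=\alpha_1+(1-\alpha_0)\sqrt{2/\pi}\;\tau e^{-\tau^2/2},\qquad
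\mathbb P(|\mathcal N(0,1)|>\tau)=\frac{\alpha_1-\alpha_0}{1-\alpha_0}.
$$
If $\rho<\delta$, Theorem II.1 gives $\limsup_{\sigma\to0}\mathrm{NSE}/n\le\Psi(\rho)+o_P(1)$.

*Star-shapedness cannot be dropped.* For either ensemble, take a subspace $V$ of dimension $\rho n$. Let $\mathcal K-x_0$ consist of the origin and the sphere in $V$ of squared radius $3n\sigma^2\Psi(\rho)$. The least-squares solution on $V$, multiplied by about $\sqrt3$, is feasible and fits better than the origin. Hence $N=3\Psi(\rho)$ w.h.p.

*2) Arbitrary penalties*

*Generalized cross-validation.* For Gaussian $A$, the error in predicting a new measurement is $\sigma^2(1+N)$. With $\mathrm{df}=nD$, inequality (5) becomes
$$
1+N\le\frac1{\sigma^2}\cdot\frac{\|y-A\hat x\|^2/m}{(1-\mathrm{df}/m)^2}+o_P(1).
$$
The GCV formula, known to be asymptotically exact for convex penalties [8], is thus an upper bound for all penalties. Here df includes the cost of searching among models [17]. It is not the number of selected variables, and it need not be observable. Since $f$ is arbitrary, a change of variables extends the statement to Gaussian rows with any invertible covariance, with the error measured in the prediction norm.

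*Scope.* Both theorems concern global minimizers. The proof gives no rate of convergence.

## III. Proof Outline

We first describe an arbitrary randomly rotated set through finitely many statistics, and then apply the description to least squares. Lemmas III.1 and III.2 and Theorem II.2 are proved in the Appendix. The remaining proofs are given here.

### A. Profiles of a rotated set

Fix integers $r,J\ge1$. For each $n$, take an orthogonal decomposition
$$
\mathbb R^n=\mathbb R^r\oplus E_1\oplus\dots\oplus E_J,\qquad \dim E_j/n\to\nu_j>0 .
$$
For $u=(a,b_1,\dots,b_J)$, put $s(u)=(a,p)$, where $p_j=\|b_j\|^2$. If $\|u\|^2\le M$, then $s(u)$ lies in $\mathcal S=\{\|a\|^2\le M\}\times[0,M]^J$.

Let $W_n$ be a nonempty deterministic set of pairs $(w,\phi)\in\mathbb R^n\times\mathbb R$, with $\|w\|^2\le M$ and $\phi$ uniformly bounded. The coordinate $\phi$ will carry the penalty. The *profile* of $W_n$ is the random compact set
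$$
\mathcal R_n=\operatorname{cl}\{(s(Ow),\phi):(w,\phi)\in W_n\}.
$$
Its law depends on the decomposition only through the dimensions.

**Lemma III.1** (Limiting profile). *Every subsequence has a further subsequence along which*
$$
\mathbb P\big(d_H(\mathcal R_n,\mathcal R)>\epsilon_n\big)\le e^{-c\sqrt n}
$$
*for a deterministic compact set $\mathcal R$, some $\epsilon_n\to0$ and some $c>0$. Here $d_H$ is the Hausdorff distance. The set $\mathcal R$ is invariant under orthogonal maps of the coordinate $a$.*

### B. First-order conditions on a profile

The next lemma is the main step.

**Lemma III.2** (Monotonicity). *Let $H$ be $C^2$ on a neighborhood of $\mathcal S$, and let $(a,p,\phi)$ minimize $H(a,p)+\phi$ over $\mathcal R$. At this point put*
$$
h=-\nabla_aH,\qquad \ell_j=2\,\partial H/\partial p_j,\qquad q_j=p_j/\nu_j .
$$

*(i) If $a=0$ and $h\ne0$, then $q_1=\dots=q_J$.*

*(ii) If $a\ne0$, then $h=\gamma a$ for some real $\gamma$. Moreover $\ell_j+\gamma\ge0$ for all $j$, and*
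$$
\ell_i<\ell_j\quad\Longrightarrow\quad(\ell_i+\gamma)^2q_i\le(\ell_j+\gamma)^2q_j .
$$

One choice of $H$ brings in the Gaussian width.

**Lemma III.3** (Width). *Let $W_n=\{(w,0):w\in\mathcal C,\ \|w\|=1\}$, where $\mathcal C$ is a cone with $\omega^2/n\to\rho$. Then every point of $\mathcal R$ satisfies $\sum_j\sqrt{\nu_jp_j}\ge\sqrt{1-\rho}$.*

*Proof.* The maximum of $a_1$ over $\mathcal R_n$ has mean $\omega/\mathbb E\|g\|\to\sqrt\rho$. By invariance, $\|a\|^2\le\rho$ on $\mathcal R$. For $\epsilon>0$, minimize
$$
H=\sum_j\nu_j\sqrt{q_j+\epsilon}-\epsilon a_1
$$
over $\mathcal R$. At a minimizer, $a_1=\|a\|$ and $\ell_j=(q_j+\epsilon)^{-1/2}$.

We claim that the $q_j$ are equal there. If $a=0$, this is part (i) of Lemma III.2. Otherwise $\gamma=\epsilon/\|a\|>0$. If $q_i>q_j$, then $\ell_i<\ell_j$, while
$$
(\ell_i+\gamma)\sqrt{q_i}=\sqrt{\frac{q_i}{q_i+\epsilon}}+\gamma\sqrt{q_i}>(\ell_j+\gamma)\sqrt{q_j}.
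$$
This contradicts part (ii).

Since $\|a\|^2+\sum_jp_j=1$, the common value is $1-\|a\|^2\ge1-\rho$. So $H\ge\sqrt{1-\rho}-\epsilon$ throughout $\mathcal R$. Let $\epsilon\to0$. ∎

### C. From profiles to least squares

Fix a small $\eta>0$ and an $\eta$-net $0=\lambda_1<\dots<\lambda_J$ of $\operatorname{supp}\mu$, consisting of points of the support. Round each eigenvalue of $\Lambda$ to a nearest net point. The resulting matrix $\Lambda_\eta$ satisfies $\|\Lambda-\Lambda_\eta\|\le2\eta$ for large $n$.

Along a subsequence, the relative multiplicities converge to numbers $\nu_j$. They are positive because each $\lambda_j$ lies in the support. Let $\kappa_\eta,\psi_\eta$ be the functions of Definition II.1 for the law with mass $\nu_j$ at $\lambda_j$. This law is within Wasserstein distance $2\eta$ of $\mu$. Hence, as $\eta\to0$, the functions $\kappa_\eta,\psi_\eta$ and their derivatives converge locally uniformly to those for $\mu$. Also $1-\delta\le\nu_1\le\mu([0,2\eta])$, so $\nu_1\to1-\delta$.

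Write $B^Tv=\Lambda^{1/2}g$, with $g\sim\mathcal N(0,I_n)$ independent of $O$. Let $e_j$ be the normalized projection of $g$ on the $j$-th eigenspace of $\Lambda_\eta$, and let $E_j$ be its orthogonal complement in that eigenspace. This is a decomposition as in Section III-A, with $r=J$, and it is independent of $O$. Put $\theta_j=\sqrt{\nu_j\lambda_j}$ and
$$
N(s)=\sum_j(a_j^2+p_j),\qquad D(s)=\sum_j\theta_ja_j,\qquad Q(s)=\sum_j\lambda_j(a_j^2+p_j). \tag{6}
$$
We have $\|\Lambda^{1/2}-\Lambda_\eta^{1/2}\|\le\sqrt{2\eta}$, and $g^Te_j/\sqrt n\to\sqrt{\nu_j}$ in probability. So w.h.p. the functions (6), evaluated at $s(Ow)$, are within $C\sqrt\eta$ of the true $N,D,Q$, uniformly over $\|w\|^2\le M$. The constant $C$ does not depend on $\eta$.

**Lemma III.4** (Uniform bound on a cone). *Let $\mathcal C$ be a cone with $\omega^2/n\to\rho$, and fix $t\in(\rho,\delta)$. Then w.h.p.*
$$
Q\ge\frac{D^2}{t}+\frac{t-\rho}{2\Psi(t)}\,N\qquad\text{for all }w\in\mathcal C. \tag{7}
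$$

*Proof.* By homogeneity, take $\|w\|=1$. Let $z=\kappa^{-1}(t)$. On a limiting profile, Cauchy–Schwarz and Lemma III.3 give
$$
1+zQ(s)=\sum_j(1+\lambda_jz)a_j^2+\sum_j(1+\lambda_jz)p_j
\ge\frac{zD(s)^2}{\kappa_\eta(z)}+\frac{1-\rho}{1-\kappa_\eta(z)} .
$$
Equivalently,
$$
Q(s)\ge\frac{D(s)^2}{\kappa_\eta(z)}+\frac{\kappa_\eta(z)-\rho}{\psi_\eta(z)}.
$$
For small $\eta$, the factor $2$ in (7) absorbs the approximation errors. Thus every subsequence has a further subsequence along which (7) holds w.h.p., which proves the lemma. ∎

### D. Proof of Theorem II.1

Apply (7) with $t=\rho+\zeta$. The objective in (1) is then coercive on $\mathcal K$, so a minimizer exists. Comparing any minimizer with $x_0$ gives
$$
0\le\hat\rho=2D-Q\le t-\frac{t-\rho}{2\Psi(t)}\,N,
$$
where we used $2D-D^2/t\le t$. Hence $\hat\rho\le\rho+\zeta$, and $N$ is bounded by a constant.

Because $\mathcal K$ is star-shaped, $\alpha^2Q-2\alpha D$ is minimized over $\alpha\in[0,1]$ at $\alpha=1$. Therefore
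$$
0\le Q\le D\le2D-Q=\hat\rho\le t<\delta .
$$
Apply Theorem II.2, with tolerance $\min(\zeta,\delta-t)$, to the function $f$ that is $0$ on $\mathcal K$ and $+\infty$ elsewhere. Since $\Psi'>0$ and $Q\le D$, it gives $N\le\Psi(D)+\zeta\le\Psi(\hat\rho)+\zeta$. ∎

## Appendix

### A. Proof of Lemma III.1

We use concentration on $SO(n)$ [18, Ch. 5]: if $F$ is 1-Lipschitz in the Frobenius norm, then $\mathbb P(|F-\mathbb EF|>t)\le2e^{-cnt^2}$. Multiplying $O$ on the left by a reflection inside $E_1$ changes its determinant and leaves $\mathcal R_n$ unchanged. So the inequality applies to functions of $\mathcal R_n$.

All profiles lie in a fixed compact box. For $\chi$ in this box, $\operatorname{dist}(\chi,\mathcal R_n)$ is $C$-Lipschitz in $O$ and 1-Lipschitz in $\chi$. A union bound over an $n^{-1/4}$-net shows that, for large $n$,
$$
\sup_\chi\big|\operatorname{dist}(\chi,\mathcal R_n)-\mathbb E\operatorname{dist}(\chi,\mathcal R_n)\big|\le3n^{-1/4}
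$$
with probability at least $1-e^{-c\sqrt n}$.

Any two realizations in this event are within Hausdorff distance $6n^{-1/4}$. Choose one for each $n$ and extract a Hausdorff-convergent subsequence, with limit $\mathcal R$. The law of $\mathcal R_n$ is invariant under orthogonal maps of $a$, so the deterministic limit is invariant too. ∎

### B. Proof of Lemma III.2

Denote the minimizer by $(s^*,\phi^*)$, with $s^*=(a^*,p^*)$. Add $\|s-s^*\|^2$ to $H$. This makes the minimizer unique and does not change $h$ or the $\ell_j$. Replace $W_n$ by a $1/n$-net of itself of cardinality $e^{O(n\log n)}$. This moves $\mathcal R_n$ by $O(1/n)$.

*1) A Gibbs measure.* Let $\beta=n^2$ and $H_\xi(s)=H(s)+\xi^Ts$, where $\xi\in[0,n^{-1/2}]^{r+J}$. Give $(w,\phi)\in W_n$ the probability
$$
Z^{-1}\exp\big(-\beta[H_\xi(s(Ow))+\phi]\big).
$$
Brackets $\langle\cdot\rangle$ denote the average over independent samples from this measure, with $O$ fixed. We write $u=Ow$ for one sample and use primes for a second. Define the positive linear functional
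$$
\mathcal J[X]=\frac{\beta}{2n}\,\mathbb E\langle X(u,u')\rangle .
$$

The function $\xi\mapsto\beta^{-1}\mathbb E\log Z$ has gradient $-\mathbb E\langle s\rangle$, which is bounded. Its Laplacian is $n\mathcal J[\|s-s'\|^2]$. The average of this Laplacian over the cube is therefore $O(\sqrt n)$. Fix $\xi=\xi_n$ in the cube such that
$$
\mathcal J[\|s-s'\|^2]=O(n^{-1/2}). \tag{8}
$$

*2) Localization.* The points at which $H_\xi+\phi$ exceeds its minimum by more than $n^{-1/2}$ have total probability at most $|W_n|e^{-n^{3/2}}$. On the event $d_H(\mathcal R_n,\mathcal R)\le\epsilon_n$, every other point is within $o(1)$ of an $o(1)$-minimizer of $H+\phi$ on $\mathcal R$. By compactness and uniqueness, there are $\epsilon_n'\to0$ such that
$$
\mathbb E\big\langle\mathbf 1\{\|s-s^*\|>\epsilon_n'\}\big\rangle\le2e^{-c\sqrt n}.
$$
Since $\beta/n=n$, the exceptional part contributes $o(1)$ to $\mathcal J$ of any bounded function. Hence, for uniformly bounded $X\ge0$ and uniformly Lipschitz $G$,
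$$
\mathcal J[G(s)X]=(G(s^*)+o(1))\,\mathcal J[X]+o(1), \tag{9}
$$
and likewise with $G(s')$.

*3) Integration by parts.* Let $u_\alpha,u_l$ be the coordinates of $u$ along two orthonormal vectors. Rotating $O$ on the left in their plane acts on functions of $u$ through
$$
\mathcal L=u_\alpha\partial_l-u_l\partial_\alpha .
$$
For a polynomial $F(u)$, the derivative of $\langle F\rangle$ along this rotation is $\langle\mathcal LF\rangle-\beta\operatorname{Cov}(F,\mathcal LH_\xi)$, with the covariance taken under the Gibbs measure. This derivative has mean zero by Haar invariance. Therefore
$$
\frac1n\,\mathbb E\langle\mathcal LF\rangle=\mathcal J\big[(F-F')\big(\mathcal LH_\xi-(\mathcal LH_\xi)'\big)\big]. \tag{10}
$$
We combine this with the following identity, for vectors $Y,Y'$ and scalars $G,G'$:
$$
(Y-Y')^T(GY-G'Y')=\tfrac12(G+G')\|Y-Y'\|^2+\tfrac12(G-G')(\|Y\|^2-\|Y'\|^2). \tag{11}
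$$
In both applications below, $G$ and $\|Y\|^2$ are uniformly Lipschitz functions of $s$. By (8), the last term of (11) then contributes $o(1)$ to $\mathcal J$. Put
$$
d_j=\|b_j-b_j'\|^2,\qquad d_{ij}=\|b_ib_j^T-b_i'b_j'^T\|_F^2 .
$$

First, let $u_\alpha=e^Ta$ for a unit vector $e\in\mathbb R^r$, let $l$ run over an orthonormal basis of $E_j$, and take $F=u_l$. Then $\mathcal LF=e^Ta$ and $\mathcal LH_\xi=Gu_l$, where
$$
G=2(e^Ta)\,\partial_{p_j}H_\xi-e^T\nabla_aH_\xi .
$$
Sum (10) over $l$, and apply (11) with $Y=b_j$ and then (9). This gives
$$
\nu_j\,e^Ta^*=\big(\ell_j\,e^Ta^*+e^Th+o(1)\big)\,\mathcal J[d_j]+o(1). \tag{12}
$$

Second, let $\alpha$ and $l$ run over orthonormal bases of $E_i$ and $E_j$, where $i\ne j$, and take $F=u_\alpha u_l$. Then $\mathcal LF=u_\alpha^2-u_l^2$ and $\mathcal LH_\xi=Gu_\alpha u_l$, where $G=2(\partial_{p_j}-\partial_{p_i})H_\xi$. Summing, with $Y=b_i\otimes b_j$, gives
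$$
\nu_jp_i^*-\nu_ip_j^*=(\ell_j-\ell_i+o(1))\,\mathcal J[d_{ij}]+o(1). \tag{13}
$$

*4) The one-sided step.* Since $2b_j^Tb_j'=p_j+p_j'-d_j$, expanding the square yields
$$
d_{ij}=\frac{p_i+p_i'}2\,d_j+\frac{p_j+p_j'}2\,d_i+\frac{(p_i-p_i')(p_j-p_j')}2-\frac{d_id_j}2 .
$$
Drop the last term, which is non-positive. By (8) and (9),
$$
\mathcal J[d_{ij}]\le(p_i^*+o(1))\,\mathcal J[d_j]+(p_j^*+o(1))\,\mathcal J[d_i]+o(1). \tag{14}
$$

*5) Conclusion.* Suppose $a^*=0$ and $h\ne0$. With $e=h/\|h\|$, equation (12) gives $\mathcal J[d_j]\to0$ for every $j$. Then (14) and (13) give $\nu_jp_i^*=\nu_ip_j^*$. This proves (i).

Suppose $a^*\ne0$. By the invariance of $\mathcal R$, the point $a^*$ minimizes $H(\cdot,p^*)$ on the sphere of radius $\|a^*\|$. Thus $h=\gamma a^*$ for some $\gamma$. Put $L_j=\ell_j+\gamma$. With $e=a^*/\|a^*\|$, equation (12) reads
$$
\nu_j=(L_j+o(1))\,\mathcal J[d_j]+o(1).
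$$
As $\nu_j>0$ and $\mathcal J[d_j]\ge0$, we have $L_j\ge0$. Moreover, $\mathcal J[d_j]\to\nu_j/L_j$ whenever $L_j>0$.

Let $\ell_i<\ell_j$. If $L_i=0$, the claimed inequality is trivial. Otherwise (13) and (14) give
$$
\nu_jp_i^*-\nu_ip_j^*\le(L_j-L_i)\left(\frac{\nu_jp_i^*}{L_j}+\frac{\nu_ip_j^*}{L_i}\right).
$$
This rearranges to $L_i^2p_i^*/\nu_i\le L_j^2p_j^*/\nu_j$, which proves (ii). ∎

### C. Proof of Theorem II.2

Suppose that, along a subsequence, the conclusion fails with probability bounded away from zero.

*1) Passing to a profile.* Let $\phi(w)$ be $f(x_0+\sigma\sqrt n\,w)/(n\sigma^2)$ minus its minimum over the ball $\|w\|^2\le M$. This minimum is finite, because the ball contains a minimizer with positive probability. Up to scaling and an additive constant, the objective is $Q/2-D+\phi$.

W.h.p. $\|v\|^2\le n$. Then $(N,D,Q)$ lies in a fixed compact box for every $w$ in the ball, and any minimizer in the ball has $\phi\le C_0$ for a fixed $C_0$. Set
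$$
W_n=\{(w,\phi(w)):\|w\|^2\le M,\ \phi(w)\le C_0\}.
$$
Let $\mathcal B$ be the compact set of triples in the box that satisfy $D\le\delta-\zeta$ and at least one of
$$
D\le-\zeta,\qquad N\ge\Psi(D_+)+\Psi'(D_+)(Q-D_+)+\zeta .
$$

Fix a small $\eta$, use the decomposition of Section III-C, and pass to a limiting profile $\mathcal R$. Write $T(s)=(N(s),D(s),Q(s))$ for the functions (6). For each large $n$, choose a realization on which the high-probability events above hold and some minimizer violates the theorem.

Along a further subsequence, the triple of this minimizer converges to a point of $\mathcal B$, and its profile point converges to some $(s^0,\phi^0)\in\mathcal R$. Thus $T(s^0)$ is within $C\sqrt\eta$ of $\mathcal B$. Also $(s^0,\phi^0)$ minimizes $Q(s)/2-D(s)+\phi$ over $\mathcal R$ up to an error $C\sqrt\eta$.

*2) An exact minimizer nearby.* Let $(s,\phi)=(a,p,\phi)$ minimize $H+\phi$ over $\mathcal R$, where
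$$
H(s)=\tfrac12Q(s)-D(s)+\eta^{1/4}\|T(s)-T(s^0)\|^2 .
$$
Comparison with $(s^0,\phi^0)$ gives $\|T(s)-T(s^0)\|\le C\eta^{1/8}$. Hence
$$
\operatorname{dist}(T(s),\mathcal B)\to0\qquad\text{as }\eta\to0. \tag{15}
$$
At $s$ we have
$$
\nabla H=c_1\big(\tfrac12\nabla Q-c\,\nabla D\big)+\tfrac12c_0\nabla N
$$
for scalars with $c_1,c\to1$ and $c_0\to0$ as $\eta\to0$. In the notation of Lemma III.2,
$$
\ell_j=c_1\lambda_j+c_0,\qquad h_j=c_1c\,\theta_j-\ell_ja_j .
$$

*3) Applying Lemma III.2.* We claim that, for small $\eta$, there is $z\in[0,\infty)$ such that
$$
a_j=\frac{cz\,\theta_j}{1+\lambda_jz},\qquad\text{and}\qquad
t_j:=\frac{(1+\lambda_jz)^2p_j}{c^2\nu_j}\ \text{ is non-decreasing in }j. \tag{16}
$$

If $a=0$, then $h\ne0$, and part (i) gives (16) with $z=0$.

If $a\ne0$, take $\gamma$ from part (ii) and put $\bar\gamma=(\gamma+c_0)/c_1$. Then $\ell_j+\gamma=c_1(\lambda_j+\bar\gamma)$ and $(\lambda_j+\bar\gamma)a_j=c\theta_j$. Since $\lambda_1=0$, we have $\bar\gamma\ge0$. If $\bar\gamma=0$, then $D(s)=c(1-\nu_1)$, which tends to $\delta$. This is excluded for small $\eta$ by (15). So $\bar\gamma>0$, and part (ii) gives (16) with $z=1/\bar\gamma$.

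*4) Summing over the eigenspaces.* Let $\pi_j=\nu_j/(1+\lambda_jz)^2$, so that $\sum_j\pi_j=\psi_\eta'(z)$ and $\sum_j\pi_j\lambda_j=\kappa_\eta'(z)$. Substituting (16) in (6) gives
$$
\frac{D(s)}c=\kappa_\eta(z),\qquad
\frac{N(s)}{c^2}=\psi_\eta(z)+\sum_j\pi_j(t_j-z),\qquad
\frac{Q(s)}{c^2}=\kappa_\eta(z)+\sum_j\pi_j\lambda_j(t_j-z).
$$
Both $\lambda_j$ and $t_j-z$ are non-decreasing in $j$. By Chebyshev's association inequality,
$$
\Big(\sum_j\pi_j\lambda_j\Big)\sum_j\pi_j(t_j-z)\le\Big(\sum_j\pi_j\Big)\sum_j\pi_j\lambda_j(t_j-z).
$$
That is,
$$
\frac{N(s)}{c^2}\le\psi_\eta(z)+\frac{\psi_\eta'(z)}{\kappa_\eta'(z)}\left(\frac{Q(s)}{c^2}-\kappa_\eta(z)\right). \tag{17}
$$

*5) The limit $\eta\to0$.* By (15), $\kappa_\eta(z)\le\delta-\zeta/2$ for small $\eta$. The increasing functions $\kappa_\eta$ converge to $\kappa$, whose supremum is $\delta$, so $z$ stays bounded.

Take a sequence $\eta\to0$ along which $z$ and $T(s)$ converge. By (15), the limiting triple $(N,D,Q)$ belongs to $\mathcal B$. But $D=\kappa(z)\ge0$, and (17) gives
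$$
N\le\Psi(D)+\Psi'(D)(Q-D).
$$
This contradicts the definition of $\mathcal B$. ∎
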